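# A Short Proof of the General Bounds on Relative Error Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Decatur proved that every class learnable from statistical queries can be learned to accuracy $\varepsilon$ with queries whose relative error is independent of $\varepsilon$ and whose threshold is of order $\varepsilon/\log(1/\varepsilon)$. The number of queries and the complexity of the query space grow only polylogarithmically in $1/\varepsilon$. Their proof rests on a separate analysis of boosting by majority. In this paper, we give a short proof whose only outside ingredient is Sauer's lemma. We boost with exponential weights that are clipped from above and from below, and we analyze the result by a telescoping sum and Markov's inequality. The argument recovers every bound in the theorem and removes the logarithm from the threshold.

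## 1 Introduction

This paper concerns the cost of accuracy in noise-tolerant learning. In the *probably approximately correct* (PAC) model [19], a learner sees random labelled examples and must find a hypothesis with error at most $\varepsilon$. In Kearns's *statistical query* (SQ) model [13], it sees only estimates of probabilities. Such estimates can be computed from noisy data, so an SQ algorithm yields noise-tolerant PAC algorithms. However, an estimate with additive error $\varepsilon$ can cost about $1/\varepsilon^2$ examples, whereas noise-free learning needs only about $1/\varepsilon$ [5].

Aslam and Decatur [3] closed this gap with *relative error* queries. Such a query asks for a probability to within a factor $1\pm\mu$, and it may go unanswered if the probability is below a threshold $\theta$. It costs about $1/(\mu^2\theta)$ examples. Their main theorem [3, Theorem 10] says that any SQ algorithm can be rewritten so that $\mu$ is independent of $\varepsilon$ and $\theta$ is nearly linear in $\varepsilon$.

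Their proof applies the SQ version [2] of Freund's boosting by majority [10]. It imports from [2] the correctness of the booster, the bounds on the query space, and the fact that a round need not be simulated when its total weight is too small. It then proves two lemmas that carry relative error through sums and ratios.

Later boosting algorithms do not remove this work. AdaBoost [11] places no limit on the weights, and such a limit is what controls the threshold. MadaBoost [8] and SmoothBoost [18] cap the weights, but their round bounds are polynomial in $1/\varepsilon$, which is too large for the theorem. The closest work is that of Barak, Hardt and Kale [4], with variants in [6, 16]. Their booster keeps densities at most $O(1/\varepsilon)$ and uses $O(\log(1/\varepsilon))$ rounds. It does so by a Bregman projection in each round and is analyzed through relative entropy. An SQ implementation would have to find each projection from inexact answers and account for the resulting error.

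We obtain the same two parameters by confining the weights to a fixed interval $[1,O(1/\varepsilon)]$. The total weight is then always at least 1, so nothing has to be projected and no round is skipped. The weight of an example is a fixed function of the round and of the number of mistakes made on it, so the queries can be counted directly. The resulting threshold is linear in $\varepsilon$. We expect that projections could also give this improvement; our contribution is the simpler proof.

Several ingredients are borrowed. The plan of boosting and splitting each query by number of mistakes is that of [2, 3]. Capped weights go back to Impagliazzo [12] and to [8, 18], and a margin with a drift appears in [18]. Starting the weights at an $\varepsilon$ fraction of the cap comes from [4, 6]. Littlestone and Warmuth [15] used a floor on weights in on-line prediction. Treating the weight as the slope of a potential is standard (see [9]), as is our way of bounding a VC-dimension (see [5]). We have not found the combination used here in the literature.

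Sections 3 and 4 contain the whole proof of the main theorem. The appendix, which that proof does not use, gives short derivations of the PAC simulations of [3] needed for the corollaries.

## 2 Background

We first recall the models and fix notation. Logarithms inside asymptotic bounds are taken to be at least 1, and $\tilde O$ hides logarithmic factors.

### 2.1 Learning from Examples

An unknown target $f:X\to\{0,1\}$ belongs to a known class $\mathcal F$, and $D$ is an unknown distribution on $X$. The *error* of $h:X\to\{0,1\}$ under $D$ is $\Pr_D[h(x)\ne f(x)]$. A PAC learner receives independent examples $(x,f(x))$ with $x\sim D$. With probability at least $1-\delta$, it must output a hypothesis of error at most $\varepsilon$.

Under *malicious errors* of rate $\beta$, each example is independently replaced, with probability $\beta$, by one of an adversary's choosing. Under *classification noise*, each label is independently flipped with probability $\eta$. The learner knows only a bound $\eta_b$ with $\eta\le\eta_b<1/2$.

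### 2.2 Learning from Relative Error Statistical Queries

A *query* is a function $\chi:X\times\{0,1\}\to\{0,1\}$, and $P_\chi=\Pr_D[\chi(x,f(x))=1]$. For $\mu,\theta\in(0,1]$, a *valid answer* to the request $[\chi,\mu,\theta]$ is either

- a number $\hat P_\chi$ with $|\hat P_\chi-P_\chi|\le\mu P_\chi$, or
- the symbol $\perp$, which is allowed only if $P_\chi<\theta$.

A valid answer stays valid when $\mu$ or $\theta$ is increased. If we read $\perp$ as $0$, every valid answer satisfies

$$|\hat P_\chi-P_\chi|\le\mu P_\chi+\theta. \tag{1}$$

An algorithm *SQ learns* $\mathcal F$ if, for all $f\in\mathcal F$, $D$ and $\varepsilon$, it outputs a hypothesis of error at most $\varepsilon$ whenever its requests are answered validly. Its *query space* is the set of queries it may use. Additive error algorithms are included, since a valid answer to $[\chi,\tau,\tau]$, with $\perp$ read as $0$, is within $\tau$ of $P_\chi$.

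Sauer's lemma [17] states that a class of VC-dimension $v$ has at most $\sum_{i\le v}\binom mi$ distinct restrictions to any $m$ points. We use it together with the following consequence of the binomial theorem, valid for every $y\ge1$:

$$\sum_{i\le v}\binom mi\le y^v(1+1/y)^m\le y^ve^{m/y}. \tag{2}$$

## 3 Boosting with Clipped Weights

In this section, we combine $O(\log(1/\varepsilon))$ hypotheses of error $1/4$ into one of error $\varepsilon$. For $0<\varepsilon<1$, set

$$b=5/4,\qquad L=\lceil\log_b(4/\varepsilon)\rceil,\qquad T=4L,$$

so that $4/\varepsilon\le b^L\le5/\varepsilon$. For an integer $u$, let

$$\mathrm{clip}(u)=\min\{L,\max\{0,u\}\},\qquad w(u)=b^{\mathrm{clip}(u)}.$$

Each labelled example has a *score*. It starts at 0, rises by 2 when a hypothesis is wrong on the example, and falls by 1 when a hypothesis is right. After $h_1,\dots,h_t$, the score is

$$u_t(x,\ell)=3\,|\{i\le t:h_i(x)\ne\ell\}|-t.$$

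We write $u_t$ for the random variable $u_t(x,f(x))$ with $x\sim D$. Let $D_t$ be the distribution with density $w(u_t)/\mathrm E[w(u_t)]$ with respect to $D$. The algorithm is given in Figure 1.

> 1. **Clipped-Boost**$(\varepsilon)$:
> 2. $\quad$ for $t=0$ to $T-1$ do
> 3. $\quad\quad$ $h_{t+1}:=$ any hypothesis with error at most $1/4$ under $D_t$
> 4. $\quad$ return the majority vote of $h_1,\dots,h_T$, breaking ties arbitrarily

Figure 1: Boosting with clipped weights

**Lemma 1** *The hypothesis returned by Clipped-Boost has error at most $\varepsilon$ under $D$.*

**Proof:** Define an increasing function $\Phi$ on the integers by $\Phi(0)=0$ and $\Phi(u)-\Phi(u-1)=w(u)$. Where $h_{t+1}$ is right, $\Phi(u_{t+1})-\Phi(u_t)=-w(u_t)$. Where it is wrong,

$$\Phi(u_{t+1})-\Phi(u_t)=w(u_t+1)+w(u_t+2)\le(b+b^2)\,w(u_t)\le3w(u_t).$$

The second case has probability at most $1/4$ under $D_t$, so

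$$\mathrm E[\Phi(u_{t+1})-\Phi(u_t)]\le\mathrm E[w(u_t)]\left(3\cdot\tfrac14-\tfrac34\right)=0.$$

Summing over $t$ gives $\mathrm E[\Phi(u_T)]\le0$.

We have $u_T\ge-T$ and $\Phi(-T)=-T$. Hence $\Phi(u_T)+T$ is nonnegative and has mean at most $T$. Where the majority is wrong, at least $T/2$ hypotheses are wrong. There $u_T\ge T/2=2L$, and so $\Phi(u_T)\ge w(L+1)+\dots+w(2L)=Lb^L$. By Markov's inequality, this happens with probability at most $T/(Lb^L)=4/b^L\le\varepsilon$. $\square$

Note that any constant $\varepsilon_0<1/2$ can replace $1/4$. Choose an integer $j$ with $\varepsilon_0(j+1)<(1-\varepsilon_0)j$, and then $b>1$ with $\varepsilon_0(j+1)b^{j+1}\le(1-\varepsilon_0)jb^{-j}$. Let the score rise by $j+1$ and fall by $j$. Then $\Phi$ rises by at most $(j+1)b^{j+1}w(u_t)$ or falls by at least $jb^{-j}w(u_t)$, so again $\mathrm E[\Phi(u_T)]\le0$. Now $\Phi(u_T)\ge-jT$, and a wrong majority still has $u_T\ge2L$. Thus $L=\lceil\log_b(4j/\varepsilon)\rceil$ suffices, and only constants change below.

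## 4 General Bounds for Relative Error SQ Algorithms

In this section, we prove the main theorem by running Clipped-Boost with the oracle for $D$. The statement is Theorem 10 of [3], with its threshold $\Omega(\mu_0\theta_0\varepsilon/\log(1/\varepsilon))$ improved to $\Omega(\mu_0\theta_0\varepsilon)$.

**Theorem 1** *Let $A$ SQ learn $\mathcal F$. Suppose that, at accuracy $1/4$, it makes at most $N_0$ queries from $\mathcal Q_0$, each with relative error at least $\mu_0$ and threshold at least $\theta_0$, and outputs a hypothesis from $\mathcal H_0$. Then $\mathcal F$ is SQ learnable to accuracy $\varepsilon$ with $O(N_0\log^2(1/\varepsilon))$ queries, each with relative error $\mu_0/9$ and threshold $\mu_0\theta_0\varepsilon/225$. The query space $\mathcal Q'$ satisfies*

$$\log|\mathcal Q'|=O\left(\log|\mathcal Q_0|+\log\tfrac1\varepsilon\,\log|\mathcal H_0|\right)$$

*if $\mathcal Q_0$ and $\mathcal H_0$ are finite, and*

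$$VC(\mathcal Q')=O\left(VC(\mathcal Q_0)+VC(\mathcal H_0)\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\right)$$

*if they have finite VC-dimension. The new algorithm runs in polynomial time if $A$ does.*

**Proof:** Bounds of the form (1) can simply be added. We therefore use that form throughout and convert to a valid answer only at the end, by the following lemma.

**Lemma 2** *Let $a\ge0$, $\theta>0$ and $0<\alpha\le1/5$, and suppose $|\hat a-a|\le\alpha(a+\theta)$. If $\hat a<\theta/2$, then $a<\theta$. If $\hat a\ge\theta/2$, then $|\hat a-a|\le5\alpha a$.*

**Proof:** If $a\ge\theta$, then $\hat a\ge(1-2\alpha)a>\theta/2$, which gives the first claim. If $a<\theta/4$, then $\hat a<\theta/4+\frac15\cdot\frac{5\theta}4=\theta/2$. Hence $\hat a\ge\theta/2$ forces $\theta\le4a$, which gives the second. $\square$

We obtain each $h_{t+1}$ in Figure 1 by running $A$ at accuracy $1/4$ on $D_t$. By Lemma 1, it suffices to give $A$ a valid answer to $[\chi,\mu_0,\theta_0]$ under $D_t$ for each of its queries $\chi$.

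*Answering a query.* Let $\alpha=\mu_0/9$. For $k=0,\dots,L$, ask the oracle for $D$ the query

$$\chi_k(x,\ell)=\chi(x,\ell)\wedge[\mathrm{clip}(u_t(x,\ell))=k]$$

with relative error $\alpha$ and threshold $\alpha\theta_0\varepsilon/25$, reading $\perp$ as $0$. Put

$$a=\sum_kb^kP_{\chi_k}=\mathrm E[w(u_t)\,\chi(x,f(x))],\qquad\hat a=\sum_kb^k\hat P_{\chi_k}.$$

Since $\sum_kb^k\le5b^L\le25/\varepsilon$, inequality (1) gives

$$|\hat a-a|\le\alpha(a+\theta_0).$$

Do the same with the constant query $1$ in place of $\chi$. This gives an estimate $\hat Z$ of $Z=\mathrm E[w(u_t)]$. Every weight is at least 1, so $Z\ge1\ge\theta_0$ and $|\hat Z-Z|\le2\alpha Z$.

The probability that $A$ has asked for is $a/Z$. If $\hat a<\theta_0/2$, answer $\perp$. This is valid because $a/Z\le a<\theta_0$ by Lemma 2. Otherwise answer $\hat a/\hat Z$. In this case $\hat a=(1+\xi)a$ with $|\xi|\le5\alpha$ by Lemma 2, and $\hat Z=(1+\zeta)Z$ with $|\zeta|\le2\alpha$. As $\alpha\le1/9$, the relative error is

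$$\left|\frac{1+\xi}{1+\zeta}-1\right|\le\frac{7\alpha}{1-2\alpha}\le9\alpha=\mu_0.$$

*Counting the queries.* We make at most $2(L+1)N_0T=O(N_0\log^2(1/\varepsilon))$ requests. Each query is evaluated using at most one query of $A$ and at most $T$ of its hypotheses, so polynomial time is preserved.

If $\mathcal H_0$ has only one member, that member is the majority vote and can be output with no queries. So assume $|\mathcal H_0|\ge2$, and hence $VC(\mathcal H_0)\ge1$. Each of our queries is determined by the pair $(t,k)$, a member of $\mathcal Q_0\cup\{1\}$, and $t<T$ members of $\mathcal H_0$. Therefore

$$|\mathcal Q'|\le T^2\,(|\mathcal Q_0|+1)\,|\mathcal H_0|^T,$$

which proves the finite case.

The same count applies to restrictions to any $m$ labelled examples. Let $q=VC(\mathcal Q_0)$ and $d=VC(\mathcal H_0)$. Apply (2) with $y=4$ to $\mathcal Q_0$ and with $y=4T$ to $\mathcal H_0$. If $\mathcal Q'$ shatters the $m$ examples, then

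$$2^m\le T^2\cdot2\cdot4^qe^{m/4}\cdot(4T)^{dT}e^{m/4}.$$

Since $e^{1/2}<2$, it follows that $m=O(q+dT\log T)$. $\square$

Applying Theorems 3 and 4 of the appendix to this algorithm, with $\rho_*=\theta_*$ in the latter, recovers Corollaries 2–4 of [3]. As there, we assume that $\mathcal Q_0$ and $\mathcal H_0$ have finite VC-dimension, and we show only the dependence on $\varepsilon$ and $\eta_b$.

**Corollary 1** *An SQ learnable class is PAC learnable from $\tilde O(1/\varepsilon)$ examples, both without noise and with a malicious error rate of $\Omega(\varepsilon)$.*

**Corollary 2** *An SQ learnable class is PAC learnable under classification noise from $\tilde O(\varepsilon^{-2}(1-2\eta_b)^{-2})$ examples.*

Note that the error rate in Corollary 1 loses no logarithmic factor. Its dependence on $\varepsilon$ matches the $O(\varepsilon)$ limit of Kearns and Li [14].

## 5 Conclusions

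We have proved the general bounds on relative error SQ learning from a single clipped weight function. The cap on the weights keeps the threshold linear in $\varepsilon$, and the floor makes it safe to divide by the total weight in every round. One factor of $\log(1/\varepsilon)$ in the number of queries comes from splitting each weighted query into Boolean ones. We do not know whether it can be avoided while keeping the other bounds.

## A Appendix

In this appendix, we derive the simulation bounds used in the corollaries, which are Theorems 4, 5 and 9 of [3]. The simulations themselves follow [3, 13], and the final choice of hypothesis follows [1]. We shorten the analysis by using Lemma 2 and one standard inequality.

### A.1 Uniform Convergence

We use the relative deviation inequality of Vapnik and Chervonenkis, in the two-sided form proved in [7, Section 3], under the usual measurability assumptions.

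**Theorem 2** *Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with at most $\Pi(n)$ restrictions to any $n$ points. Draw $m$ independent examples from a distribution, and let $\kappa\ge\frac4m\ln\frac{8\Pi(2m)}\delta$. With probability at least $1-\delta$, the mean $p$ and empirical mean $\hat p$ of every member of $\mathcal G$ satisfy $|\hat p-p|\le\sqrt{\kappa\max\{p,\hat p\}}$.*

For $0<s\le1$, the right side is at most $\frac s2(p+|\hat p-p|)+\frac\kappa{2s}$. Rearranging gives

$$|\hat p-p|\le sp+\kappa/s\qquad\text{for all }s\in(0,1]\text{ simultaneously}. \tag{3}$$

Fix an SQ algorithm with query space $\mathcal Q$, relative errors at least $\mu_*$ and thresholds at least $\theta_*$, and let $\alpha=\mu_*/5$. Define

$$M(\kappa)=\frac1\kappa\log\frac{|\mathcal Q|}\delta\qquad\text{or}\qquad M(\kappa)=\frac1\kappa\left(q\log\frac1\kappa+\log\frac1\delta\right),$$

according as $\mathcal Q$ is finite or has VC-dimension $q$. By Theorem 2 and Sauer's lemma, $O(M(\kappa))$ examples give (3) for all of $\mathcal Q$ with probability at least $1-\delta/2$.

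### A.2 Simulation without Noise and with Malicious Errors

**Theorem 3** *The algorithm can be simulated from $O(M(\mu_*^2\theta_*))$ examples at any malicious error rate $0\le\beta\le\mu_*\theta_*/20$.*

**Proof:** View the sample as a clean sample in which some examples have been replaced. Take $\kappa=\alpha^2\theta_*/2$ and $s=\alpha$ in (3). The clean frequency of each $\chi$ is then within $\alpha P_\chi+\alpha\theta_*/2$ of $P_\chi$.

Since $\beta\le\alpha\theta_*/4$, a Chernoff bound shows that at most an $\alpha\theta_*/2$ fraction of the $m$ examples is replaced, except with probability $e^{-m\alpha\theta_*/12}\le\delta/2$. The observed frequency is then within $\alpha(P_\chi+\theta_*)$ of $P_\chi$, and Lemma 2 turns it into a valid answer. $\square$

### A.3 Simulation with Classification Noise

Here the parameters refer to the algorithm run at accuracy $\varepsilon/2$. Let $B=1/(1-2\eta_b)$. Let $\rho_*\in[\theta_*,1]$ be such that every request $[\chi,\mu,\theta]$ satisfies $\Pr_D[\chi(x,0)\ne\chi(x,1)]\le\theta/\rho_*$. The choice $\rho_*=\theta_*$ always works.

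**Theorem 4** *Under classification noise, the algorithm can be simulated from*

$$O\left(M\!\left(\frac{\mu_*^2\theta_*\rho_*}{B^2}\right)+\frac{B^2}\varepsilon\log\frac{\log B}{\mu_*\rho_*\delta}\right)$$

*examples.*

Note that these two terms are no larger than the two that are added in [3] to obtain its Theorem 9.

**Proof:** Fix a request $[\chi,\mu,\theta]$ and let $\bar\chi(x,\ell)=\chi(x,1-\ell)$. Consider the events $\chi\wedge\bar\chi$, $\chi\wedge\neg\bar\chi$ and $\neg\chi\wedge\bar\chi$. Let $p_0,p_+,p_-$ be their noise-free probabilities and $r_0,r_+,r_-$ their noisy probabilities. Flipping a label preserves the first event and exchanges the other two. With $c=1/(1-2\eta)\in[1,B]$, we thus have

$$r_0=p_0,\qquad r_++r_-=p_++p_-\le\theta/\rho_*,\qquad c\,(r_+-r_-)=p_+-p_-.$$

Consequently,

$$P_\chi=p_0+p_+=r_0+\tfrac{1+c}2\,r_++\tfrac{1-c}2\,r_-. \tag{4}$$

Let $\gamma=\alpha\rho_*/4$ and $\kappa=\alpha\gamma\theta_*/(8B^2)$. On any $n$ examples, the three events are determined by the values of $\chi$ at $2n$ points. Hence $O(M(\kappa))$ noisy examples give (3) for all these events and all $\chi\in\mathcal Q$, with probability at least $1-\delta/2$.

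Run the algorithm once for each power $\hat c$ of $1+\gamma$ in $[1,B]$, abandoning any run that exceeds its time bound. There are $K=O(\log B/(\mu_*\rho_*))$ runs. Each run estimates $P_\chi$ by (4), using $\hat c$ and the empirical frequencies, and answers $\perp$ if the estimate is below $\theta/2$. In some run, $|\hat c-c|\le\gamma c$. The error in that run has three sources.

- Replacing $c$ by $\hat c$ costs at most $\gamma|p_+-p_-|/2\le\alpha\theta/8$.
- Estimating $r_0$ costs at most $\alpha P_\chi+\kappa/\alpha\le\alpha P_\chi+\alpha\theta/8$, by (3) with $s=\alpha$.
- The coefficients of $r_+$ and $r_-$ have absolute value at most $B$. By (3) with $s=\gamma/B$, estimating them costs at most $\gamma\theta/\rho_*+2\kappa B^2/\gamma\le\alpha\theta/2$.

The total is at most $\alpha(P_\chi+\theta)$. By Lemma 2, every answer in this run is valid, so its output $h$ has error at most $\varepsilon/2$.

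Finally, draw $m$ fresh noisy examples and return the candidate that disagrees with the fewest labels. Suppose a candidate $h'$ has error $\varepsilon'>\varepsilon$. The variable $[h'(x)\ne\ell]-[h(x)\ne\ell]$ lies in $[-1,1]$, has mean at least $\varepsilon'/(2B)$, and has second moment at most $3\varepsilon'/2$. By Bernstein's inequality, its sum over the sample is nonpositive with probability at most $e^{-m\varepsilon/(16B^2)}$. A union bound shows that $m=\lceil(16B^2/\varepsilon)\ln(2K/\delta)\rceil$ suffices. $\square$
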